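# Near optimal quantum algorithms for learning Lorenz curves and statistical experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Jeong estimate the Shannon entropy of a distribution on $n$ labels with $\tilde O(\sqrt n/\epsilon)$ queries to a quantum probability oracle. We ask what it costs to estimate every entropy, or every divergence, from a single run. We show that the same budget is sufficient and necessary for all Schur-concave functions of a distribution, and for the whole Lorenz curve of a pair. For two noncommuting density operators, one of rank $r$, the whole Lorenz curve costs $\tilde\Theta(r/\epsilon)$ queries, the price of one trace distance. The pattern stops at pairs. Learning $k$ distributions in Le Cam distance, which controls every continuous quantity that obeys data processing, costs $\tilde\Theta(\min\{\sqrt n/\epsilon^{(k+2)/4},\,n/\epsilon\})$ queries.

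## I. INTRODUCTION

The randomness of a source can be measured in many ways. The Shannon entropy governs compression, the guesswork governs brute-force search, and smooth entropies govern one-shot tasks. All of them are Schur-concave: they do not decrease when the distribution is made flatter. Measures of how well several sources can be told apart share a similar property, the data-processing inequality. In this work we determine how many quantum queries are needed to estimate all such quantities together.

**Definition 1** (Quantum probability oracle). An oracle for a distribution $p$ on $n$ labels is a unitary with $O_p|0\rangle=\sum_i\sqrt{p_i}\,|i\rangle|\psi_i\rangle$, where the $|\psi_i\rangle$ are orthonormal. An oracle for a density operator $\rho$ is a unitary that prepares a purification of $\rho$. A query is one use of an oracle or its inverse, possibly controlled.

Most algorithms in this model target one functional. Improving on [2, 3], Shin and Jeong [1] reached $\tilde O(\sqrt n/\epsilon)$ queries for the Shannon entropy by separating singular values into dyadic ranges. Chen et al. [4] extended the method to other additive functionals. Patel [5] recently obtained $\tilde\Theta(r/\epsilon)$ for the trace distance and for a hockey-stick divergence with a fixed parameter.

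One can obtain all functionals by learning $p$, but that takes $\tilde\Theta(n/\epsilon)$ queries [6]. In the classical sampling model, a single estimator serves many symmetric functionals near-optimally [7]. We ask when this remains true with quantum queries.

Two standard objects make the question precise. For a pair of states or distributions, put

$$E(a,b)=\operatorname{tr}(a\rho-b\sigma)_+\quad\text{or}\quad E(a,b)=\sum_i(ap_i-bq_i)_+,\qquad a,b\in[0,1].$$

This is the support function of the region under the relative *Lorenz curve* [8], which records the optimal tradeoff between the two errors in hypothesis testing.

A tuple $\mathbf p=(p^{(1)},\dots,p^{(k)})$ of distributions is a *statistical experiment*. Write $\mathbf p_i\in\mathbb R^k$ for its vector of probabilities at label $i$. A compact set $W\subseteq[-1,1]^k$ of payoff vectors defines a decision problem, with optimal value

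$$V_W(\mathbf p)=\sum_i h_W(\mathbf p_i),\qquad h_W(x)=\max_{w\in W}\langle w,x\rangle .$$

Le Cam's randomization criterion [9], a consequence of the minimax theorem, states that

$$\min_{\Gamma\text{ stochastic}}\ \sum_l\|\Gamma p^{(l)}-\hat p^{(l)}\|_1=\sup_W\,[V_W(\hat{\mathbf p})-V_W(\mathbf p)].\tag{1}$$

We call $\sup_W|V_W(\hat{\mathbf p})-V_W(\mathbf p)|$ the *Le Cam distance*. Finally, let $\omega_{\mathcal F}(\epsilon)$ be the largest change in a functional $\mathcal F$ when each argument moves by at most $\epsilon$ in total variation.

**Theorem 1** (Main Theorem). *Each task below can be solved with probability at least $2/3$.*

*(a) With $\tilde O(\sqrt n/\epsilon)$ queries, output $\hat p$ such that $|\mathcal F(\hat p)-\mathcal F(p)|\le\omega_{\mathcal F}(\epsilon)$ for every Schur-concave $\mathcal F$. When $p$ is the spectrum of a state of rank at most $r$, $\tilde O(r/\epsilon)$ queries suffice.*

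*(b) With $\tilde O(\sqrt n/\epsilon)$ queries, estimate $E$ within $\epsilon$ uniformly on $[0,1]^2$. For density operators with $\operatorname{rank}\rho\le r$, $\tilde O(r/\epsilon)$ queries suffice, for any $\sigma$ and in any dimension.*

*(c) For fixed $k\ge2$, with $\tilde O(\min\{\sqrt n/\epsilon^{(k+2)/4},\,n/\epsilon\})$ queries, output $\hat{\mathbf p}$ within Le Cam distance $\epsilon$ of $\mathbf p$.*

*For distributions, matching lower bounds hold without logarithmic loss when $n\ge n_0$ and $\epsilon\le\epsilon_0$. For density operators, $\Omega(r/(\epsilon\log^3r))$ queries are necessary when $r\ge r_0$ and $\epsilon\le\epsilon_0/\log^3r$. Here $n_0,r_0,\epsilon_0$ are constants, which may depend on $k$.*

Part (a) contains the upper bound of [1], since the Shannon entropy has $\omega(\epsilon)=O(\epsilon\log(n/\epsilon))$. In part (c), Eq. (1) gives $|\mathcal F(\hat{\mathbf p})-\mathcal F(\mathbf p)|\le\omega_{\mathcal F}(\epsilon)$ for every $\mathcal F$ that obeys data processing. This includes the channel capacity, the mutual information under every prior, and all Bayes risks.

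**TABLE I.** Query bounds up to logarithmic factors.

| Reference | Output | Complexity | Type |
|---|---|---|---|
| Ref. [1] | Shannon entropy | $\sqrt n/\epsilon$ | Upper bound |
| Ref. [10] | Total variation distance | $\sqrt n/\epsilon$ | Lower bound |
| Ref. [6] | The distribution itself | $n/\epsilon$ | Tight |
| Ref. [5] | One value of $E$ for states | $r/\epsilon$ | Tight |
| **This paper** | All entropies, or all of $E$ | $\sqrt n/\epsilon$ | Tight |
| **This paper** | The same for states | $r/\epsilon$ | Tight |
| **This paper** | All $V_W$ for $k$ distributions | $\min\{\sqrt n/\epsilon^{(k+2)/4},n/\epsilon\}$ | Tight |

Section II collects the tools we use. Section III presents the algorithms, whose proofs are in the Appendix. Section IV proves the lower bounds, and Section V lists open problems.

## II. PRELIMINARIES

We count only queries. The notation $\tilde O$ hides polylogarithmic factors in $n$ (or $r$), $1/\epsilon$ and the inverse failure probability. Constants may depend on $k$.

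### A. Quantum mean estimation

The next result extends the multidimensional amplitude estimation of [6].

**Lemma 1** (Ref. [11]). *Let $X\in\mathbb R^M$ be a known function of the measured output of a circuit, with $\mathbb E\|X\|_2^2\le v$. Then $\mathbb EX$ can be estimated within $\eta$ in every coordinate using $\tilde O(1+\sqrt v/\eta)$ calls to the circuit and its inverse. The dependence on $M$ is polylogarithmic.*

### B. Quantum singular value transformation (QSVT)

A unitary *block-encodes* $A$ if $A$ is its compression to the all-zero ancilla state. A density operator is block-encoded with $O(1)$ queries, and convex combinations of block-encoded operators are block-encoded with one call to each [12].

**Lemma 2** (Ref. [12]). *Let $P$ be an even or odd real polynomial of degree $D$ with $|P|\le1$ on $[-1,1]$. Given a projected unitary encoding of $A$, one can apply $P$ to the singular values of $A$ with $O(D)$ calls.*

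We use two approximation facts, for $0<\Delta\le1$.

- There is an even $P$ of degree $O(\Delta^{-1}\log(1/\eta))$ with $P(0)=1$, $|P|\le1$ on $[-1,1]$, and $|P|\le\eta$ on $[\Delta,1]$ [13].
- An odd function that is analytic and $O(1)$ within distance $\Delta/2$ of $[-1,1]$ has an odd $\eta$-approximation of degree $O(\Delta^{-1}\log(2/(\Delta\eta)))$ [14, Theorem 8.2].

## III. UPPER BOUND

### A. Separating small eigenvalues with a resolvent

The derivative of $E$ in $a$ is $\operatorname{tr}[\rho\,\mathbf 1(a\rho-b\sigma>0)]$. We therefore need to estimate the sign of an operator that has no spectral gap.

As in [1], we split the spectrum into dyadic ranges. Isolating the eigenvalues of size $\Delta$ and then amplifying them costs $1/\Delta$ divided by their amplitude. The following version of Dalzell's kernel projection [15] avoids that division.

**Lemma 3.** *Suppose a Hermitian $H$ is block-encoded and a unitary prepares $|\Phi\rangle$. For $\Delta,\tau\in(0,1]$, put $|\xi\rangle=\tau(H-i\Delta)^{-1}|\Phi\rangle$. There is a circuit with $O(\Delta^{-1}\log(1/\eta))$ calls whose output, projected onto zero ancillas, is within $\eta$ of*

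$$\frac{|0\rangle|\xi\rangle+|1\rangle|\Phi\rangle}{1+\|\xi\|^2}.$$

Write $K_\Delta(x)=\Delta^2/(x^2+\Delta^2)$.

**Theorem 2** (Sign estimation). *Suppose $H=\sum_{t=1}^N|t\rangle\langle t|\otimes H_t$ is Hermitian and block-encoded, and a unitary prepares $|\phi\rangle$. Let $R\ge1$ and $\epsilon<1/2$, and assume*

$$\frac1N\sum_t\langle\phi|K_\Delta(H_t)|\phi\rangle\le R\Delta\qquad\text{for all }\Delta\in[\epsilon/R,1].\tag{2}$$

*Then all $N$ sums $Y_s=\frac1N\sum_{t\le s}\langle\phi|\mathbf 1(H_t>0)|\phi\rangle$ can be estimated within $2\epsilon$ using $\tilde O(R/\epsilon)$ calls. The dependence on $N$ is polylogarithmic.*

Let $\Delta_j=2^{-j}$, and let $m$ be the largest integer with $\Delta_m\ge\epsilon/R$. Define

$$S_{-1}=0,\qquad S_j(x)=\frac{x}{\sqrt{x^2+\Delta_j^2}},\qquad f_j=\frac{S_j-S_{j-1}}{K_{\Delta_j}}.$$

> **Algorithm 1.** For $j=0,\dots,m$, consider the following circuit.
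>
> 1. Apply Lemma 3 with $|\Phi\rangle=N^{-1/2}\sum_t|t\rangle|\phi\rangle$, $\Delta=\Delta_j$ and $\tau=\sqrt{\Delta_j/R}$. If an ancilla is nonzero, output "fail".
> 2. If the first qubit is 1, output $\star$. Otherwise run the Hadamard test for $f_j(H)/2$, measure $t$, and output $(t,\pm)$.
>
> Use Lemma 1 to estimate, for all $s$ together,
> $$Y_{s,j}=2R\Delta_j\,\frac{\sum_{t\le s}[\Pr(t,+)-\Pr(t,-)]}{\Pr(\star)}.$$
> Return $\frac12\big(s/N+\sum_jY_{s,j}\big)$ as the estimate of $Y_s$.

At level $j$, the circuit costs $\tilde O(1/\Delta_j)$ and is called $\tilde O(R\Delta_j/\epsilon)$ times. Every level thus has the same cost.

### B. Lorenz curves and entropies

Here the second argument need not be normalized. We allow any block-encoded $0\le\sigma\le I$, and we allow $q_i\equiv1$. Let $|\phi\rangle$ be the state prepared by the oracle for $\rho$ or $p$, and fix $b\in(0,1]$. Define

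$$H(a)=\tfrac12(a\rho-b\sigma)\qquad\text{or}\qquad H(a)=\tfrac12\sum_i\big(g(ap_i)-g(bq_i)\big)|i\rangle\langle i|,$$

where $g$ is a polynomial of degree $\lceil\sqrt n\rceil$ with $g(0)=0$ and

$$\frac1{2\ln(1+n)}\le(y+1/n)\,g'(y)\le\frac1{\ln(1+n)}\qquad(0\le y\le1).\tag{3}$$

Averaging over $a$ keeps the spectrum of $H(a)$ from concentrating at zero. This is the spectral averaging principle of Birman and Solomyak [16].

**Lemma 4.** *Such a polynomial $g$ exists. For all $\Delta>0$,*

$$\int_0^1\langle\phi|K_\Delta(H(a))|\phi\rangle\,da\le R_0\Delta,$$

*where $R_0=2\pi r$ for states and $R_0=8\pi\ln(1+n)$ for distributions.*

Combining Lemma 4 with Theorem 2 gives the first two parts of the main theorem.

**Theorem 3.** *The upper bounds in Theorem 1(a) and (b) hold.*

### C. Statistical experiments

For $k$ distributions we use multilevel Monte Carlo [17]: many labels are read coarsely, and a few are read finely. Reading $M$ labels together costs only $\sqrt M$ times as much as reading one.

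**Lemma 5.** *Given $M\le n$ labels and $\delta\le1$, one can estimate each of their probabilities $p_i$ within $\delta(p_i+1/n)$ using $\tilde O(\sqrt{nM}/\delta)$ queries.*

The exponent in Theorem 1(c) comes from the next lemma. Covering the functions $h_W$ themselves requires convex sets in dimension $k$. Covering their increments requires only dimension $k-1$.

**Lemma 6.** *Let $u,\delta\in(0,1]$. On pairs $x,x'\in[0,1]^k$ with $\|x-x'\|_\infty\le\delta$, the functions $(h_W(x)-h_W(x'))/\delta$ have a uniform $u$-net whose size has logarithm*

$$O\!\left(u^{-1}(u\delta)^{-(k-2)/2}\log\frac2{u\delta}\right).$$

Put $\delta_j=2^{-j}$, $m=\lceil\log_2(1/\epsilon)\rceil$, $M_j=\lceil\delta_j^2\epsilon^{-(k+2)/2}\rceil$ and $\pi_i=1/n+\sum_lp^{(l)}_i$.

> **Algorithm 2.**
>
> 1. If $n\ge M_0$, let $P_0=\pi/(k+1)$, which can be sampled with one query. Otherwise estimate every $\pi_i$ within a factor 2 by Lemma 5, and let $P_0$ be the normalized estimate.
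> 2. Write $x_i=\mathbf p_i/(4(k+1)P_0(i))\in[0,1]^k$ and $x_i^{(0)}=0$.
> 3. For $j=1,\dots,m$, let $P_j$ be the empirical distribution of $M_{j-1}$ independent draws from $P_{j-1}$. For every $i$ in its support, use Lemma 5 to find $x_i^{(j)}\in[0,1]^k$ with $\|x_i^{(j)}-x_i\|_\infty\le\delta_j$.
> 4. For every $W$, return
> $$\hat V_W=4(k+1)\sum_{j=1}^m\mathbb E_{i\sim P_j}\big[h_W(x_i^{(j)})-h_W(x_i^{(j-1)})\big].$$

**Theorem 4.** *The upper bound in Theorem 1(c) holds.*

For a single $W$ fixed in advance, $M_j=\lceil\delta_j^2/\epsilon^2\rceil$ suffices by a variance bound, and the cost is $\tilde O(\sqrt n/\epsilon)$. The next section shows that the extra cost of handling every $W$ is unavoidable when $k\ge3$.

## IV. LOWER BOUND

Following the pattern of [1, 6], we hide many independent subproblems in one oracle. We do not use the lower bound stated in [1]. Its strings have constant average Hamming weight, and counting the ones in such a string is quadratically easier than its composition step assumes. Our bounds make no claim about the Shannon entropy alone.

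Instead we use a band-limited form of the polynomial method [18]. For $\theta\in\mathbb R^s$, define

$$A(\theta)=\sum_{i=1}^s\theta_i\big(|i,i\rangle\langle0,0|-|0,0\rangle\langle i,i|\big),\qquad O(\theta)=e^{A(\theta)}.$$

This is an oracle for $p_0=\cos^2|\theta|$ and $p_i=\theta_i^2\operatorname{sinc}^2|\theta|$, where $\operatorname{sinc}x=\sin x/x$ and $|\cdot|$ is the Euclidean norm.

Let $\mu$ be the distribution on $\mathbb Z$ proportional to the squared Fourier coefficients of $\cos(2\omega)\mathbf 1(|\omega|\le\pi/4)$ on the circle. Then $\mu(0)>0$, and Parseval's identity gives $\sum_jj^2\mu(j)=4$. The characteristic function $\hat\mu$ is an autocorrel, so it vanishes on $[\pi/2,3\pi/2]$.

Partition the labels $1,\dots,s$ into $B$ blocks, and let $c(i)$ be the block of $i$. Draw $z\in\{\pm1\}^B$ uniformly. Given $z$, draw independent integers $J_i$ with

$$\Pr[J_i=j]=\mu(j)\big(1+z_{c(i)}(-1)^j\big).\tag{4}$$

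These probabilities sum to one because $\hat\mu(\pi)=0$.

**Lemma 7.** *Fix $\bar\theta\in\mathbb R^s$ and $\beta>0$. An algorithm making $T\le\sqrt B/(20\beta)$ queries to $O(\bar\theta+\beta J)$ outputs a string within Hamming distance $B/200$ of $z$ with probability less than $0.54$.*

*Proof.* Let $P(\theta)$ be the probability of a fixed output. For real $\theta,\xi$, the Hermitian part of $A(\theta+i\xi)$ has norm $|\xi|$, so $\|e^{\pm A(\theta+i\xi)}\|\le e^{|\xi|}$. Now $P$ is a matrix entry of a product of $2T$ such factors, possibly controlled, and of fixed contractions. It therefore extends to an entire function with $|P(\theta+i\xi)|\le e^{2T|\xi|}$. By the Paley–Wiener–Schwartz theorem [19, Theorem 7.3.1], its Fourier transform is supported in the Euclidean ball of radius $2T$.

Expanding the product of the weights (4) gives

$$\mathbb E[P\mid z]=\sum_{I\subseteq[s]}\Big(\prod_{i\in I}z_{c(i)}\Big)\int P\,d\nu_I .$$

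Here $\nu_I$ is the finite signed measure with mass $\prod_i\mu(J_i)\prod_{i\in I}(-1)^{J_i}$ at $\bar\theta+\beta J$. Its Fourier transform has a factor $\hat\mu(\beta\xi_i+\pi)$ for each $i\in I$. If $|\xi|\le\pi\sqrt{|I|}/(2\beta)$ and $I\ne\emptyset$, then some $i\in I$ has $|\beta\xi_i|\le\pi/2$, and the transform vanishes.

Suppose this radius exceeds $2T$. Choose a radial Schwartz function $\chi$ whose transform equals 1 near the smaller ball and is supported in the larger one. Then $P=P*\chi$ and $\chi*\nu_I=0$, so $\int P\,d\nu_I=0$. Hence $\mathbb E[P\mid z]$ has degree at most $(4T\beta/\pi)^2\le B/200$ in $z$.

Let $L=\sum_{j\le B/200}\binom Bj\le2^{0.05B}$. Each Fourier coefficient of a nonnegative function on the cube is at most its mean in absolute value. Thus $\mathbb E[P\mid z]\le L\,\mathbb EP$. Each output is close to exactly $L$ strings $z$. Summing over outputs bounds the success probability by $L^22^{-B}\le2^{-0.9}<0.54$. ∎

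We now place the blocks on a paraboloid, so that a single decision problem can select any subset of them. This adapts Dudley's packing of convex sets by caps [20].

**Theorem 5.** *For fixed $k\ge2$, $n\ge n_0$ and $\epsilon\le\epsilon_0$, estimating all $V_W$ within $\epsilon$ requires*

$$\Omega\big(\min\{\sqrt n/\epsilon^{(k+2)/4},\,n/\epsilon\}\big)$$

*queries, even if $k-1$ of the distributions are known. The tasks for distributions in Theorem 1(a) and (b) require $\Omega(\sqrt n/\epsilon)$ queries.*

*Proof.* Set $\mu_0=2\mu(0)$, $\gamma=\mu_0/3200$ and $J_*=10/\sqrt\gamma$. We will choose a small constant $\alpha$, then set $\delta=C\epsilon$ for a large constant $C$. We take $\epsilon_0$ small enough that $\delta J_*\le1$.

*The instance.* Choose points $x_1,\dots,x_B\in[0,1]^{k-2}$ whose pairwise squared distances are at least $(3\sqrt kJ_*+2)\delta$. Use $B$ equal blocks, each of size at least $(25/\gamma)^2$, with $s=B\lfloor(n-1)/B\rfloor$. We can take

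$$B=\Theta\big(\min\{\delta^{-(k-2)/2},n\}\big).$$

For $k=2$, this means $B=1$.

The known distributions are $u_i=1/s$ and $q_i^{(l)}=x_{c(i),l}/s$, for $1\le i\le s$ and $1\le l\le k-2$. Any remaining mass goes on label 0. The unknown $p$ is given by Lemma 7 with

$$\bar\theta_i=\alpha\sqrt{(1+|x_{c(i)}|^2)/s},\qquad\beta=\alpha\delta/\sqrt s .$$

Let $f_c$ be the fraction of labels in block $c$ with $J_i=0$. Given $z$, it has mean $\mu_0\mathbf 1(z_c=1)$ and standard deviation at most $\gamma/25$. By Markov's inequality, with probability at least $0.92$,

$$\frac1s\sum_iJ_i^2\le100\qquad\text{and}\qquad\frac1B\sum_c|f_c-\mu_0\mathbf 1(z_c=1)|\le\gamma.\tag{5}$$

Assume (5). Then $|\theta-\bar\theta|\le10\alpha\delta$, and $p_0\ge1/2$ for small $\alpha$. Put

$$\lambda=\alpha^2\operatorname{sinc}^2|\bar\theta|,\qquad e_i=sp_i/\lambda-1-|x_{c(i)}|^2 .$$

Call a label *typical* if $|J_i|\le J_*$. All but a fraction $\gamma$ of the labels are typical. For these,

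$$e_i/\delta=J_i\Big(2\sqrt{1+|x_{c(i)}|^2}+\delta J_i\Big)+O(\alpha).\tag{6}$$

The factor multiplying $J_i$ lies in $[1,3\sqrt k]$. Choose $\alpha$ so that the error term is at most $\gamma$ and $1/(2\alpha^2)>2k$.

*The decision problems.* For a block $c$ and $\tau\in\{-1,0,1\}$, define the linear payoff

$$\Lambda_{c,\tau}(i)=(1-|x_c|^2+\tau\delta)\,u_i+2\sum_lx_{c,l}\,q_i^{(l)}-p_i/\lambda .$$

It is negative at label 0. For $1\le i\le s$,

$$s\Lambda_{c,\tau}(i)=\tau\delta-e_i-|x_c-x_{c(i)}|^2 .$$

For a nonempty set $S$ of blocks, let $V_{S,\tau}=\sum_i(\max_{c\in S}\Lambda_{c,\tau}(i))_+$. This is a constant multiple of some $V_W$. So if $C$ is large, the algorithm determines every

$$Z_S=\frac{V_{S,1}-2V_{S,0}+V_{S,-1}}\delta=\frac1s\sum_{i=1}^s\left(1-\frac{\big|e_i+\min_{c\in S}|x_c-x_{c(i)}|^2\big|}\delta\right)_+$$

within $\gamma$.

By (6), the summand of a typical label with $c(i)\in S$ is within $\gamma$ of $\mathbf 1(J_i=0)$. By the separation of the points, the summand of a typical label with $c(i)\notin S$ is zero. Using (5), each estimate of $Z_S$ is therefore within $4\gamma$ of $\mu_0|\{c\in S:z_c=1\}|/B$.

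*Decoding.* Output any $\hat z$ that satisfies all these constraints. Apply them to $S=\{c:z_c>\hat z_c\}$ and to $S=\{c:z_c<\hat z_c\}$. They show that $\hat z$ and $z$ differ in at most $16\gamma B/\mu_0=B/200$ places. This happens with probability at least $0.92\cdot2/3>0.54$. Lemma 7 gives $T>\sqrt B/(20\beta)=\Omega(\sqrt{nB}/\epsilon)$, as claimed.

For $k=2$, the argument uses only the three numbers $\sum_{i\ge1}(\vartheta-p_i)_+$ with $\vartheta=\lambda(1+\tau\delta)/s$. Each differs by a known constant from $E(1,s\vartheta)$ for the pair $(p,u)$. Each also differs by a known constant from $\sum_{i\ge0}(p_i-\vartheta)_+$, whose negative is Schur-concave with $\omega(\epsilon)\le\epsilon$. This proves the last statement. ∎

For states, the rate $r/\epsilon$ is already known for the trace distance [5]. The Appendix proves the form we need, which also covers part (a). Related sample lower bounds appear in [21].

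**Theorem 6.** *For $r\ge r_0$ and $\epsilon\le\epsilon_0/\log^3r$, estimating $\operatorname{tr}(\rho-I/r)_+$ within $\epsilon$ for a state on $\mathbb C^r$ requires $\Omega(r/(\epsilon\log^3r))$ queries.*

Theorems 3–6 together prove Theorem 1.

## V. DISCUSSION

For one or two distributions, estimating all Lipschitz entropies and divergences costs no more than estimating the hardest one, up to logarithms. The same is true of the Lorenz curve of two quantum states. Each further distribution multiplies the cost by $\epsilon^{-1/4}$, until it is cheaper to learn the distributions outright. Classically, $O(n/\epsilon^2)$ samples suffice for every fixed $k$. The lower bound for $k\ge3$ therefore cannot follow from quadratic sample-to-query lifting [10, 22].

Several questions remain.

- Can the logarithmic factors be removed from the upper bounds?
- The Lorenz curve of a noncommuting pair does not determine all of its divergences. What does it cost to learn such a pair up to conversion by quantum channels?
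- Algorithm 2 evaluates $\hat V_W$ directly, but we find $\hat{\mathbf p}$ by exhaustive search. Can this step be made efficient?

## APPENDIX: PROOFS OF THEOREMS AND LEMMAS

### 1. Proof of Lemma 3

Let $\Pi=|\Phi\rangle\langle\Phi|$ and

$$G=\begin{pmatrix}H-i\Delta&-\tau\Pi\\0&I-\Pi\end{pmatrix},\qquad\text{so that}\qquad GG^\dagger=\begin{pmatrix}H^2+\Delta^2+\tau^2\Pi&0\\0&I-\Pi\end{pmatrix}.$$

Exactly one singular value of $G$ is zero, and the others are at least $\Delta$. The kernel is spanned by $|0\rangle|\xi\rangle+|1\rangle|\Phi\rangle$.

As $G$ is a sum of four block-encoded contractions, $G/4$ is block-encoded with $O(1)$ calls. Lemma 2 and the first approximation fact implement the projector onto the kernel within $\eta$. Applying it to $|1\rangle|\Phi\rangle$ gives the stated vector. ∎

### 2. Proof of Theorem 2

We first check that $f_j(H)/2$ can be block-encoded. We have $f_0(x)=x\sqrt{1+x^2}$. For $j\ge1$, with $y=x/\Delta_j$,

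$$f_j(x)=\frac{3y\sqrt{1+y^2}}{\sqrt{4+y^2}\,\big(\sqrt{1+y^2}+\sqrt{4+y^2}\big)}.$$

All these functions are odd and bounded by $3/2$ on $[-1,1]$. In the strip $|\operatorname{Im}y|\le1/2$, both square roots have positive real part. The displayed function is analytic there and tends to $\pm3/2$ at infinity, so it is bounded. The second approximation fact therefore applies to every $f_j$.

Thus the circuit at level $j$ costs $\tilde O(1/\Delta_j)$ at any inverse-polynomial accuracy. We analyze the exact circuit, since the approximation changes the probability of each event negligibly.

By (2),

$$\|\xi\|^2=\frac{\langle\Phi|K_{\Delta_j}(H)|\Phi\rangle}{R\Delta_j}\le1 .$$

So $\Pr(\star)=(1+\|\xi\|^2)^{-2}\ge1/4$. The Hadamard test gives

$$\Pr(t,+)-\Pr(t,-)=\frac{\Pr(\star)}{2R\Delta_jN}\,\langle\phi|(K_{\Delta_j}f_j)(H_t)|\phi\rangle .$$

Summing over $j$ telescopes to $\sum_jY_{s,j}=\frac1N\sum_{t\le s}\langle\phi|S_m(H_t)|\phi\rangle$. Moreover,

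$$|2\cdot\mathbf 1(x>0)-1-S_m(x)|=1-|S_m(x)|\le1-S_m(x)^2=K_{\Delta_m}(x).$$

By (2), the returned value has bias at most $R\Delta_m/2<\epsilon$.

To estimate the $Y_{s,j}$, let $X$ have one coordinate that indicates $\star$, and one for each dyadic interval $I\subseteq[N]$. On outcome $(t,\pm)$, the coordinate of $I$ is $\pm\mathbf 1(t\in I)$, and otherwise it is zero. Then $\|X\|_2^2=O(\log2N)$, and each prefix is a disjoint union of $O(\log2N)$ dyadic intervals.

Lemma 1 therefore estimates all numerators and the denominator within $\eta_j=\epsilon/(C(m+1)R\Delta_j)$ using $\tilde O(1/\eta_j)$ runs. For a large constant $C$, each $Y_{s,j}$ then has error at most $\epsilon/(m+1)$. The total error is below $2\epsilon$, and each level costs $\tilde O(R/\epsilon)$. ∎

### 3. Proof of Lemma 4

*States.* Differentiation gives

$$\operatorname{tr}[\rho K_\Delta(H(a))]=2\Delta\,\frac d{da}\operatorname{tr}\arctan(H(a)/\Delta).$$

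The difference $H(1)-H(0)$ is positive semidefinite of rank at most $r$. By interlacing, the number of eigenvalues above any threshold grows by at most $r$. Integrating over thresholds shows that $\operatorname{tr}\arctan(H(a)/\Delta)$ grows by at most $\pi r$, which proves the bound.

*Distributions.* Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt n\rceil$, and set

$$g'(y)=\frac3{4\ln(1+n)}\cdot\frac{1-T_D(1-2y)/T_D(1+2/n)}{y+1/n}.$$

The numerator vanishes at $y=-1/n$, so this is a polynomial. Since $T_D(1+2/n)\ge1+2D^2/n\ge3$, Eq. (3) holds. In particular, $g$ is strictly increasing and maps $[0,1]$ into itself.

The $i$-th eigenvalue of $H(a)$ increases in $a$ at rate at least $p_i/[4(p_i+1/n)\ln(1+n)]$. Since $\int_{\mathbb R}K_\Delta=\pi\Delta$, label $i$ contributes at most $4\pi\Delta(p_i+1/n)\ln(1+n)$ to the integral. Summing over $i$ finishes the proof. ∎

### 4. Proof of Theorem 3

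In the case of states, write $n=r$.

*One value of $b$.* Put $R=R_0+1$, $N=\lceil n(R/\epsilon)^2\rceil$ and $H_t=H(t/N)$. We have $\|H'(a)\|\le n$ and $K_\Delta(H)=\Delta\operatorname{Im}(H-i\Delta)^{-1}$. Hence the integrand in Lemma 4 is $(n/\Delta)$-Lipschitz. For $\Delta\ge\epsilon/R$, its Riemann sum is in error by at most $n/(N\Delta)\le\Delta$. So (2) holds.

For states, $\sum_t|t\rangle\langle t|\otimes H_t$ is block-encoded with $O(1)$ queries.

For distributions, on input $|t,i\rangle$ run $O_p$ on an ancilla and rotate a flag qubit to amplitude $\sqrt{t/N}$. Projecting onto label $i$ and flag 1 gives an encoding with singular values $\sqrt{tp_i/N}$ and right singular vectors $|t,i\rangle$. Apply Lemma 2 with $g(x^2)$, and treat $bq_i$ in the same way. This gives an exact block encoding with $O(\sqrt n)$ queries.

In both cases, let $e(a)=\langle\phi|\mathbf 1(H(a)>0)|\phi\rangle$. The formula $\operatorname{tr}(X)_+=\max_{0\le M\le I}\operatorname{tr}MX$ shows that $e(a)$ is a subgradient of the convex function $E(\cdot,b)$. So $e$ is nondecreasing with values in $[0,1]$. Since $E(0,b)=0$, we get $|Y_s-E(s/N,b)|\le1/N$.

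Theorem 2 now estimates $E(\cdot,b)$ uniformly within $O(\epsilon)$, using $\tilde O(r/\epsilon)$ or $\tilde O(\sqrt n/\epsilon)$ queries.

*All values of $b$.* Repeat this for $b'=1/2,1/4,\dots$, down to $\epsilon/(2n)$. For $b'<b\le2b'$, use $E(a,b)=(b/b')E(ab'/b,b')$. For $b\le\epsilon/n$, use $a-nb\le E(a,b)\le a$. Rescaling $\epsilon$ proves part (b).

*Entropies.* Take $\sigma=I$ or $q_i\equiv1$, and estimate $E(1,b)=\sum_i(p_i-b)_+$ uniformly within $\epsilon/2$. Output any distribution $\hat p$ on $n$ labels that fits the estimate within $\epsilon/2$. The sum of the $j$ largest entries of $p$ is

$$L_j(p)=\min_{b\in[0,1]}[jb+E(1,b)].$$

Hence $|L_j(\hat p)-L_j(p)|\le\epsilon$ for all $j$.

Following [23], define $p'$ by $L_j(p')=\min\{1,L_j(p)+\epsilon\}$ for $j\ge1$. It is obtained by moving mass at most $\epsilon$ from the smallest entries of $p$ to the largest, and it majorizes $\hat p$. Therefore

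$$\mathcal F(\hat p)\ge\mathcal F(p')\ge\mathcal F(p)-\omega_{\mathcal F}(\epsilon).$$

Exchanging $p$ and $\hat p$ proves part (a). ∎

### 5. Proof of Lemma 5

Maintain bounds $t_i\ge p_i+1/n$, starting from $t_i=2$. On a listed outcome $i$, let $X$ be the $i$-th basis vector divided by $\sqrt{t_i}$. On other outcomes let $X=0$. Then $\mathbb E\|X\|_2^2\le M$.

Lemma 1 with $\eta=\delta/(4\sqrt n)$ gives estimates with

$$|\tilde p_i-p_i|\le\tfrac\delta4\sqrt{t_i/n}\le\delta t_i/4 .$$

Replace $t_i$ by $\tilde p_i+1/n+t_i/4$. The new value lies between $p_i+1/n$ and $p_i+1/n+t_i/2$. After $O(\log2n)$ rounds, $t_i\le4(p_i+1/n)$. The next estimates then have the required accuracy. ∎

### 6. Proof of Lemma 6

We may assume that $W$ is convex. Passing from $x$ to $x'$ one coordinate at a time, it suffices to treat $x=(y,t)$ and $x'=(y,t')$.

Let $W_a=\{v:(v,a)\in W\}$. These slices are nonempty for $a$ in an interval $I$, and

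$$h_W(y,t)=\max_{a\in I}\,[at+h_{W_a}(y)].$$

If $I$ contains no multiple of $u$, then the increment is within $u\delta$ of $a(t-t')$ for one fixed $a\in u\mathbb Z$.

Otherwise, let $\tilde h$ be the same maximum taken over $I\cap u\mathbb Z$. The maximized expression is concave in $a$, so some grid maximizer is within $u$ of a true maximizer. For almost every $t$, these maximizers equal $\partial_t\tilde h$ and $\partial_th_W$. The increments of $\tilde h$ and $h_W$ thus differ by at most $u\delta$.

The compact convex subsets of $[-1,1]^{k-1}$ have a Hausdorff $\eta$-net of log-size $O(\eta^{-(k-2)/2}\log(2/\eta))$ [20]. Replace each of the $O(1/u)$ slices by a member of such a net with $\eta=u\delta$. This changes $\tilde h$ by $O(u\delta)$. Counting the choices and rescaling $u$ proves the lemma. ∎

### 7. Proof of Theorem 4

In both cases of step 1, $P_0(i)\ge\pi_i/(4(k+1))$. Lemma 5 with accuracy a small constant times $\delta_j$ therefore gives $x_i$ within $\delta_j$. We choose the failure probabilities so that all these estimates are correct with probability at least $0.9$.

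By homogeneity, $V_W=4(k+1)\mathbb E_{P_0}h_W(x_i)$. Put $r_j(i)=h_W(x_i)-h_W(x_i^{(j)})$. Rearranging the sum in step 4 gives

$$\frac{V_W-\hat V_W}{4(k+1)}=\sum_{j=0}^{m-1}\big(\mathbb E_{P_j}-\mathbb E_{P_{j+1}}\big)r_j+\mathbb E_{P_m}r_m .$$

The last term is at most $k\epsilon$ in absolute value.

Condition on any history before $P_{j+1}$ is drawn in which all estimates are correct. The $j$-th term is then the error of an average of $M_j$ independent samples. Let $\mathcal N(u)$ be the covering number in Lemma 6 with $\delta=\delta_j$. Dudley's entropy integral [24, Chapter 5] bounds the expected supremum of this error over $W$ by

$$O\!\left(\epsilon+\frac{\delta_j}{\sqrt{M_j}}\int_{\epsilon/\delta_j}^k\sqrt{\log(2\mathcal N(u))}\,du\right).$$

Since $u\delta_j\ge\epsilon$, the integrand is $\tilde O(u^{-1/2}\epsilon^{-(k-2)/4})$. Also $\delta_j/\sqrt{M_j}\le\epsilon^{(k+2)/4}$. The bound is thus $\tilde O(\epsilon)$.

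Sum over $j$, apply Markov's inequality, and reduce $\epsilon$ by a polylogarithmic factor. This gives $\sup_W|\hat V_W-V_W|\le\epsilon/2$ with probability at least $2/3$. Output any $\hat{\mathbf p}$ whose values fit $\hat V$ within $\epsilon/2$.

Step 1 and the drawing of $P_1$ cost $\tilde O(\min\{n,M_0\})$ queries. Level $j$ costs $\tilde O\big(\sqrt{n\min\{n,M_{j-1}\}}/\delta_j\big)$. Both are within the claimed bound. ∎

### 8. Proof of Theorem 6

Let $D=\lceil\log_2(200r)\rceil$. There are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $D$ and whose values of $\mathbb E|\zeta|$ differ by at least $c_0/D$, for a constant $c_0>0$ [25, Lemma 1].

Take $s=\lfloor c_1r/D^2\rfloor$ for a small constant $c_1$. Independently draw Haar-random unit vectors $v_1,\dots,v_s$, and draw $\zeta_1,\dots,\zeta_s$ either all from $\nu_0$ or all from $\nu_1$. For $\alpha\le1/8$, set

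$$Z_j=v_jv_j^\dagger-I/r,\qquad Y=\sum_j\zeta_jZ_j,\qquad\rho=(I+\alpha Y)/r .$$

If this matrix is not positive semidefinite, use $I/r$ instead.

With probability $1-e^{-\Omega(s)}$, the Gram matrix of the $v_j$ is within $O(\sqrt{s/r})$ of the identity. This follows by normalizing the columns of a Gaussian matrix [24, Chapter 6]. On this event $\|Y\|\le2$, and

$$\|Y\|_1=\sum_j|\zeta_j|+O\Big(s\sqrt{s/r}+\Big|\sum_j\zeta_j\Big|\Big).$$

With probability $1-o(1)$, a fixed threshold therefore separates the values of $\operatorname{tr}(\rho-I/r)_+=\alpha\|Y\|_1/(2r)$ in the two ensembles, with margin $\Omega(\alpha/D^3)$. Choose $\alpha=\Theta(\epsilon D^3)$ so that the margin exceeds $\epsilon$.

We show that $M\le r^2/(8\alpha^2)$ copies cannot distinguish the ensembles. Change the law of one $\zeta_j$ at a time, and condition on all the other terms. Except with probability $e^{-\Omega(s)}$, they form a state $\rho_0\ge I/(2r)$. The coefficient of $\zeta_j^l$ in $\mathbb E_{v_j}\rho^{\otimes M}$ is

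$$A_l=(\alpha/r)^l\sum_{|S|=l}\mathbb E\big[Z_j^{\otimes S}\big]\otimes\rho_0^{\otimes S^c}.$$

By Cauchy–Schwarz, $\|A_l\|_1^2\le\operatorname{tr}[A_l(\rho_0^{-1})^{\otimes M}A_l]$. Terms with two different sets $S$ vanish, because $\operatorname{tr}Z_j=0$.

The operator $\mathbb EZ_j^{\otimes l}$ is a Hilbert–Schmidt orthogonal projection of $\mathbb E(v_jv_j^\dagger)^{\otimes l}$, the maximally mixed state on the symmetric subspace. Its squared norm is thus at most $\binom{r+l-1}l^{-1}\le l!/r^l$. Hence

$$\|A_l\|_1^2\le\binom Ml\Big(\frac\alpha r\Big)^{2l}(2r)^l\,\frac{l!}{r^l}\le4^{-l}.$$

The terms with $l\le D$ cancel by moment matching. Summing over $j$, the two averaged states differ in trace norm by at most $2s\,2^{-D}+o(1)\le0.01+o(1)$.

The sample complexity is therefore $\Omega(r^2/\alpha^2)$. For any promise problem on states, the query complexity is at least a constant times the square root of the sample complexity ([22], restated in [10, Theorem 1.1]). This gives $\Omega(r/\alpha)=\Omega(r/(\epsilon\log^3r))$. ∎
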